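# On the accuracy of geometric priors in minimax estimation of a sparse normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal mean is zero with probability at least $1-\varepsilon$, and is otherwise either nonnegative or unrestricted. In the nonnegative case, Johnstone (1994) evaluated the minimax mean squared error and showed a geometric prior to be least favorable, both up to $O(\varepsilon\log\log\varepsilon^{-1}/\log\varepsilon^{-1})$ as $\varepsilon\to0$.

We show in both cases that, as $\varepsilon\to0$, the minimax risk is the maximum of a single integral plus an explicit term of size $\varepsilon^{3+o(1)}$. An expansion to all logarithmic orders follows. The best geometric prior of Mallows' type falls short of the minimax risk by $\varepsilon^{4+o(1)}$, and we find the exact asymptotic form of this shortfall. It is asymptotically also the smallest gap between the Bayes risk of such a prior and the maximum risk of its Bayes rule. For each fixed $J$, leaving the first $J-1$ positive atoms free reduces the shortfall to $\varepsilon^{3J+1+o(1)}$, again with an exact constant.

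*Key words and phrases.* Fisher information, least favorable prior, Mallows' conjecture, minimax risk, sparsity.

## 1. Introduction

Knowing that a parameter is usually zero can greatly reduce estimation error, and the minimax risk measures by how much. The prior that attains this risk has no known closed form. It is commonly replaced by one with equally spaced atoms and geometrically decreasing masses. This paper determines what the replacement costs in the limit of high sparsity.

Let $X\sim N(\theta,1)$, and write $R(\theta,d)=E_\theta(d(X)-\theta)^2$. For a finite measure $G$, put $r(G,d)=\int R(\theta,d)\,G(d\theta)$ and $r(G)=\inf_d r(G,d)$. The infimum is attained by the posterior mean $d_G$.

We treat together the one-sided problem $\Theta=[0,\infty)$, labelled $\sigma=1$, and the two-sided problem $\Theta=\mathbb R$, labelled $\sigma=2$. Let $\mathcal G_\varepsilon$ consist of the priors $(1-\varepsilon)\delta_0+\varepsilon H$, with $H$ a probability measure on $\Theta$. The minimax risk and the maximum risk of a rule $d$ are

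$$
m(\varepsilon)=\sup_{\mathcal G_\varepsilon}r(G),\qquad m(d,\varepsilon)=(1-\varepsilon)R(0,d)+\varepsilon\sup_\Theta R(\theta,d). \tag{1}
$$

Thus $r(G)\le m(\varepsilon)\le m(d,\varepsilon)$ for all $G\in\mathcal G_\varepsilon$ and all $d$. The problem has been approached from two directions.

*Sparse vectors.* For $\sigma=1$, $m(\varepsilon)$ is the limiting minimax risk per coordinate for a nonnegative vector with at most a fraction $\varepsilon$ of nonzero entries [Donoho, Johnstone, Hoch and Stern (1992)]. That paper and, for $\sigma=2$, Bickel (1983) give the first-order behavior $m(\varepsilon)\sim2\varepsilon\log\varepsilon^{-1}$. Johnstone (1994) obtained three terms for $\sigma=1$, and his is the sharpest expansion known to us. He suggested that geometric priors are accurate to higher orders, and that the two-sided case behaves similarly.

*Least Fisher information.* By the identity of Brown (1971), $1-r(G)$ is the Fisher information for location of $G$ convolved with $N(0,1)$. Mallows (1978) asked for its minimum when $\sigma=2$, and conjectured that the minimizing contamination is geometric on a lattice. Bickel (1983) reports a modification, due to Donoho, that relaxes the spacing. Bickel and Collins (1983) proved discreteness of the solution. The computations of Koenker and Gu (2026) suggest that neither conjecture is exact, although the masses decay almost geometrically.

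Section 2 states the results. Section 3 proves them from three lemmas, whose proofs are in the Appendix. Section 4 discusses limitations and related work.

## 2. Main results

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\widetilde\Phi=1-\Phi$. Put

$$
\rho=\varepsilon\quad(\sigma=1),\qquad \rho=\varepsilon/(2-\varepsilon)\quad(\sigma=2). \tag{2}
$$

Following Johnstone (1994), define $n>0$ and $a>0$, for small $\varepsilon$, by

$$
\phi(n+a)=\rho\,\phi(a),\qquad (n+a)\phi(a)=2\Phi(a). \tag{3}
$$

Then $\rho=e^{-n^2/2-na}$, $n\sim(2\log\varepsilon^{-1})^{1/2}$ and $a\sim(2\log n)^{1/2}$. His Theorem 1 states, for $\sigma=1$ and $G=(1-\varepsilon)\sum_{k\ge0}\varepsilon^k\delta_{kn}$, that

$$
m(\varepsilon)=\varepsilon n^2\Phi(a)-\frac{\pi^2}{6}\varepsilon a\phi(a)+O\Big(\frac{\varepsilon a^2}{n^2}\Big),\qquad m(d_G,\varepsilon)-r(G)=O\Big(\frac{\varepsilon a^2}{n^2}\Big). \tag{4}
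$$

Theorems 1 and 2 below sharpen these two assertions in turn. Both involve the quantities

$$
\eta=\rho e^{2na},\qquad \tau=4(n/a)\eta,\qquad q=2(n/a)^2\eta, \tag{5}
$$

each of which is $\varepsilon^{1+o(1)}$. Let $\Lambda$ have the standard logistic distribution, and set

$$
\beta(\rho)=\max_{\mu>0}\ \mu^2E\,\Phi\big(\alpha(\mu)+\Lambda/\mu\big),\qquad \alpha(\mu)=\mu^{-1}\log\rho^{-1}-\mu/2. \tag{6}
$$

**Theorem 1.** *For $\sigma=1$ or $2$, as $\varepsilon\to0$,*

$$
m(\varepsilon)=\varepsilon\beta(\rho)+(4+o(1))\,\frac na\,\varepsilon\rho^2e^{2na}. \tag{7}
$$

*Simpler approximations.* The last term of (7) is $\varepsilon^{3+o(1)}$, so every logarithmic order comes from $\beta$. Define $\kappa_j$ by $\pi z/\sin\pi z=\sum_j\kappa_jz^{2j}$.

**Corollary.** *For $\sigma=1$ or $2$ and each fixed $K\ge0$, as $\varepsilon\to0$,*

$$
\frac{m(\varepsilon)}{\varepsilon}=\max_{|\mu-n|\le1/n}\ \sum_{j=0}^K\kappa_j\,\mu^{2-2j}\,\Phi^{(2j)}(\alpha(\mu))+O\big((a/n)^{2K+1}\big). \tag{8}
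$$

*In particular,*

$$
\frac{m(\varepsilon)}{\varepsilon}=n^2\Phi(a)-\frac{\pi^2}{6}a\phi(a)-\frac{\pi^4}{360}\,\frac{(2a^4-11a^2-5)\phi(a)}{an^2}+O\Big(\frac{a^4}{n^4}\Big). \tag{9}
$$

*Geometric priors.* Consider priors with mass $1-\varepsilon$ at $\theta_0=0$ and masses $p_k>0$ at points $0<\theta_1<\theta_2<\cdots$. When $\sigma=2$, the same masses are also placed at the points $-\theta_k$. In either case $\sigma\sum_{k\ge1}p_k=\varepsilon$. For $J\ge1$, let $\mathcal M_J$ be the class of such priors for which

- $\theta_{J-1},\theta_J,\theta_{J+1},\dots$ is an arithmetic progression, and
- $p_J,p_{J+1},\dots$ is a geometric progression.

The class $\mathcal M_1$ is Mallows' family, with arbitrary spacing and ratio. The class $\mathcal M_2$ frees the first spacing and the first mass, in the spirit of Donoho's modification. Put

$$
D_J=\frac an\,\varepsilon\rho^Jq^{2J}=\varepsilon^{3J+1+o(1)}. \tag{10}
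$$

**Theorem 2.** *Let $\sigma=1$ or $2$, and let $\varepsilon\to0$.*

(i) *For every fixed $J\ge1$,*

$$
m(\varepsilon)-\sup_{G\in\mathcal M_J}r(G)\sim D_J. \tag{11}
$$

(ii) *For $J=1$ and $J=2$,*

$$
\inf_{G\in\mathcal M_J}\{m(d_G,\varepsilon)-r(G)\}\sim D_J,\qquad \inf_{G\in\mathcal M_J}m(d_G,\varepsilon)-m(\varepsilon)=o(D_J). \tag{12}
$$

Thus a suitable choice of spacing and ratio reduces the second error in (4) to

$$
(1+o(1))D_1=(4+o(1))\,(n/a)^3\,\varepsilon\rho^3e^{4na},
$$

and no choice does better. Each atom that is freed gains exactly three powers of $\varepsilon$ in Bayes risk. By (12), the best Bayes rule from Mallows' family is asymptotically closer to being minimax than the best prior is to being least favorable.

## 3. Constructing minimax rules

We start from two ideas in Johnstone (1994). The posterior is essentially carried by two adjacent atoms, and the risk function should peak at the atoms. We allow every spacing and every mass to vary, solve the resulting equations exactly, and follow the effect of the origin from one atom to the next.

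Below, $C$ and $c$ are positive constants and $N$ is a quantity at most $Cn^C$. All three may change from line to line and may depend on $J$. Estimates are for small $\varepsilon$ and are uniform in the index $k$, unless $k$ is said to be fixed. From (3) and (5),

$$
\phi(a)\sim2/n,\qquad\widetilde\Phi(a)\sim2/(na),\qquad Nq\to0,\qquad N\rho/q\to0. \tag{13}
$$

*Chains.* Give $\mathbb R^2$ the maximum norm. Let $\Xi$ be the set of sequences $\xi=(\xi_k)_{k\ge1}$, $\xi_k=(s_k,t_k)$, with $\|\xi\|=\sup_k|\xi_k|\le n^{-3/2}$. Put

$$
\mu_k=n+s_k-t_k,\qquad\alpha_k=a+t_k,\qquad\rho_k=e^{-\mu_k^2/2-\mu_k\alpha_k}. \tag{14}
$$

The *chain* $G_\xi$ is the probability measure with masses $p_k=p_0\rho_1\cdots\rho_k$ at $\theta_k=\mu_1+\dots+\mu_k$, $k\ge0$. When $\sigma=2$ it also has mass $p_k$ at $-\theta_k$, $k\ge1$. Note that $\rho_k\sim\rho$, so $\sigma p_k\sim\varepsilon\rho^{k-1}$ for fixed $k\ge1$. With $f_k(x)=p_k\phi(x-\theta_k)$ and $x_k=\theta_k+\alpha_k$,

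$$
f_k(x)/f_{k-1}(x)=e^{\mu_k(x-x_k)}. \tag{15}
$$

The chain has $p_0=1-\varepsilon$ exactly when

$$
h(\xi):=-\frac1n\log\Big(\frac{1-\rho}{\rho}\sum_{k\ge1}\rho_1\cdots\rho_k\Big)=0.
$$

Let $d_\xi$ be its Bayes rule and let $R(\theta)=R(\theta,d_\xi)$, which is even when $\sigma=2$. For $k\ge1$, define

$$
U_k=R(\theta_k),\qquad V_k=R'(\theta_k),\qquad\Psi_k=(u_k,v_k)=\Big(\frac{U_k}{2n},\frac{V_k}{2na}\Big).
$$

Call $[\theta_k-1,\theta_k+1]$ the $k$th *window*. The three lemmas that follow hold uniformly over $\xi\in\Xi$.

**Lemma 1.** *We have $U_k=n^2-O(n/a)$, while $R(\theta)\le n^2-n+o(1)$ for all $\theta\ge0$ outside the windows. On each window $R$ is concave, and $R''(\theta_k+\zeta)\sim-2na$ for $|\zeta|\le4/n$.*

Let $\bar U_k$ be the maximum of $R$ on the $k$th window. Lemma 1 implies

$$
\bar U_k=U_k+(1+o(1))\frac{V_k^2}{4na}\qquad\text{if }|V_k|\le1, \tag{16}
$$

$$
U_k-R(\theta_k+\zeta)\ge(1-o(1))\,na\min(\zeta^2,16n^{-2})\qquad\text{if }V_k=0,\ |\zeta|\le1. \tag{17}
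$$

**Lemma 2.** (a) *The maps $\xi\mapsto\Psi_k(\xi)-\xi_k$ and $\xi\mapsto h(\xi)-s_1$ have Lipschitz constants $o(1)$. At $\xi=0$ we have $h=0$, $u_k-u_1=O(e^{-cn^2})$ and $v_k=O(a/n^2)$.*

(b) *Put $\Delta_k=\xi_{k+1}-\xi_k$ for $k\ge1$, $\Delta_0=(0,1/n)$ and $\omega=2e^{-n^2}=2\rho\eta$. Then, for $k\ge1$,*

$$
\Psi_{k+1}-\Psi_k=(\mathrm{Id}+o(1))\Delta_k+A_k\Delta_{k-1}+\mathcal R_k, \tag{18}
$$

*where vectors are read as columns and*

$$
A_k=q\begin{pmatrix}o(a/n)&(1+o(1))\,a/n\\ o(1)&-1+o(1)\end{pmatrix}, \tag{19}
$$

$$
|\mathcal R_k|\le N\eta\sum_{j=0}^{k-2}\omega^{k-j-1}|\Delta_j|+N\rho\sum_{j>k}\omega^{j-k-1}|\Delta_j|. \tag{20}
$$

The artificial increment $\Delta_0$ represents the effect of the origin.

**Lemma 3.** *With $B(\rho',\mu)=r(\delta_0+\rho'\delta_\mu)$,*

$$
r(G_\xi)=\sigma\sum_{k\ge1}p_{k-1}B(\rho_k,\mu_k)+(1+o(1))\,\varepsilon\rho\tau. \tag{21}
$$

*An exact saddle point.* Define $T$ on $\Xi$ by

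$$
T(\xi)_k=(s_k-u_k+u_1-h,\ t_k-v_k). \tag{22}
$$

The first coordinate equals $(s_k-u_k)+(u_1-s_1)+(s_1-h)$. By Lemma 2(a), $T$ has Lipschitz constant $o(1)$, and $\|T(0)\|=O(a/n^2)$. Hence $T$ is a contraction of $\Xi$ into itself.

At its fixed point $\xi^*$ we have $h=0$, every $V_k$ vanishes, and all $U_k$ share a value $\lambda^*$. Write $G^*$ and $d^*$ for this chain and its rule. Lemma 1 gives $\sup_\Theta R(\theta,d^*)=\lambda^*$, and so

$$
r(G^*)=m(\varepsilon)=m(d^*,\varepsilon).
$$

**Proof of Theorem 1.** Section A1 shows that the function maximized in (6) is $B(\rho,\mu)/\rho$. It also gives a maximizer $\mu^\circ=n+O(a/n^2)$, corresponding to a point $\xi^\circ=(s,t)$ of size $O(a/n^2)$. The Bayes rule $d^\circ$ of $\delta_0+\rho\delta_{\mu^\circ}$ satisfies $R(\mu,d^\circ)\le R(\mu^\circ,d^\circ)$ for $0\le\mu\le1.25n$. Therefore

$$
p_{k-1}B(\rho_k,\mu_k)\le p_{k-1}R(0,d^\circ)+p_kR(\mu^\circ,d^\circ).
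$$

If $h=0$, then $\sigma\sum_{k\ge1}p_k=\varepsilon$ and $\sigma\sum_{k\ge1}p_{k-1}=\varepsilon/\rho$. The first term on the right of (21) is then at most

$$
(\varepsilon/\rho)\{R(0,d^\circ)+\rho R(\mu^\circ,d^\circ)\}=\varepsilon\beta(\rho).
$$

Equality holds for the constant sequence $\xi_k\equiv\xi^\circ$, which has $h=0$. Lemma 3 applied to this sequence gives the lower bound in (7). Applied to $\xi^*$, it gives the upper bound. $\square$

The Corollary is derived in Section A6.

**Proof of Theorem 2.**

*Step 1: a prior in $\mathcal M_J$.* Fix $\gamma_0>1$ and put $\gamma=\gamma_0aq^{2J}/n$. Modify $T$ at the indices $k>J$. Writing $T(\xi)_J=(s',t')$, give all of them the common value

$$
(s'',\ s''-s'+t'),\qquad s''=s_{J+1}-u_{J+1}+u_1-h-\gamma/(2n).
$$

The modified map is again a contraction of $\Xi$. Its fixed point $\xi^{(J)}$ satisfies $h=0$ and, for some $\lambda$,

$$
U_k=\lambda,\quad V_k=0\quad(k\le J),\qquad U_{J+1}=\lambda-\gamma.
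$$

Moreover $\mu_k=\mu_J$ and $\xi_k=\xi_{J+1}$ for $k>J$. So the chain $G^{(J)}$ belongs to $\mathcal M_J$. Its increments satisfy $\Delta_J=(z,z)$ for some $z$, and $\Delta_k=0$ for $k>J$. Denote its rule by $d^{(J)}$.

*Step 2: the increments.* We first show that, for both $\xi^*$ and $\xi^{(J)}$,

$$
|\Delta_k|\le(3q)^k/n,\qquad|\mathcal R_k|\le N\rho(3q)^k. \tag{23}
$$

For an integer $K$, let $w_k=(3q)^{\min(k,K)}$ and $M=\sup_{k\ge0}|\Delta_k|/w_k$. Then $1/n\le M<\infty$. Since $\omega=2\rho\eta$, (19) and (20) give

$$
|A_k\Delta_{k-1}|\le(\tfrac13+o(1))Mw_k,\qquad|\mathcal R_k|\le N\rho Mw_k,
$$

uniformly in $K$. Wherever the left side of (18) vanishes, it follows that $|\Delta_k|\le Mw_k/2$. This covers every $k\ge1$ for $\xi^*$, and $1\le k<J$ for $\xi^{(J)}$.

For $\xi^{(J)}$ and $k=J$, the first row of (18) gives the same bound, because $\gamma/(2n)=o(w_J/n)$. For $k>J$ the bound is trivial. Thus $M=|\Delta_0|=1/n$. Letting $K\to\infty$ proves (23).

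Induction in (18) now gives

$$
\Delta_k=\frac{q^k}{n}\{(0,1)+o(1)\}
$$

for each fixed $k$ in the case of $\xi^*$, and for $k<J$ in the case of $\xi^{(J)}$. In particular, for fixed $k\ge1$,

$$
\mu^*_{k+1}-\mu^*_k\sim-q^k/n. \tag{24}
$$

For $\xi^{(J)}$, the two rows of (18) at $k=J$ read

$$
-\frac{\gamma}{2n}=(1+o(1))z+(1+o(1))\frac{aq^J}{n^2},\qquad v_{J+1}=(1+o(1))z-(1+o(1))\frac{q^J}{n}.
$$

Hence $z\sim-aq^J/n^2$ and $V_{J+1}\sim-2aq^J$.

Now sum (18) from $J+1$ onward. Only $A_{J+1}\Delta_J$ and the remainders contribute, and the remainders total $O(N\rho q^{J+1})$. So, uniformly in $k\ge J+2$,

$$
U_k-U_{J+1}\sim-2a^2q^{J+1}/n^2,\qquad V_k\sim-2aq^J. \tag{25}
$$

*Step 3: upper bounds.* By (16) and the sign in (25), for all $k>J$,

$$
\bar U_k\le\lambda-\gamma+(1+o(1))aq^{2J}/n\le\lambda.
$$

Lemma 1 then gives $\sup_\Theta R(\theta,d^{(J)})=\lambda$. Consequently

$$
m(d^{(J)},\varepsilon)-r(G^{(J)})=\sigma\sum_{k\ge1}p_k(\lambda-U_k)=(\gamma_0+o(1))D_J+O(\varepsilon\rho^{J+1}q^{J+1}). \tag{26}
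$$

For $J\le2$, the last term is $o(D_J)$ by (13).

For general $J$ we compare with $G^*$. By (25), $\|T(\xi^{(J)})-\xi^{(J)}\|=O(q^J)$, so $\|\xi^{(J)}-\xi^*\|=O(q^J)$. For fixed $k$, therefore, $\theta^*_k$ lies in the $k$th window of $\xi^{(J)}$, and $p_k^*=p_k(1+O(nq^J))$. Since $m(\varepsilon)\le r(G^*,d^{(J)})$,

$$
m(\varepsilon)-r(G^{(J)})\le\sigma\sum_{k\ge1}\Big[p_k(\lambda-U_k)-p_k^*\{\lambda-R(\theta_k^*,d^{(J)})\}\Big].
$$

The terms with $k\le J$ are nonpositive, and the term with $k=J+1$ is at most $p_{J+1}\gamma$. For $J+2\le k\le3J+1$, the $k$th term is at most

$$
p_k(\bar U_k-U_k)+(p_k-p_k^*)(\lambda-\bar U_k)=O(Np_kq^{2J})=o(D_J),
$$

because $0\le\lambda-\bar U_k\le\lambda-U_k=O(q^{J+1})$. The remaining terms total at most $O(\rho^{3J+2})=o(D_J)$. Thus

$$
m(\varepsilon)-r(G^{(J)})\le(\gamma_0+o(1))D_J. \tag{27}
$$

*Step 4: where a good prior puts its mass.* Let $G\in\mathcal M_J$ have atoms $\tilde\theta_j$ and masses $\tilde p_j$. We shall show that $m(\varepsilon)-r(G)\ge(1-o(1))D_J$, uniformly in $G$. We may assume that $m(\varepsilon)-r(G)\le D_J$.

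Let $e_j$ be the distance from $\tilde\theta_j$ to $\{\theta_k^*:k\ge1\}$. From $r(G)\le r(G,d^*)$, Lemma 1 and (17),

$$
m(\varepsilon)-r(G)\ge(1-o(1))\,\sigma na\sum_{j\ge1}\tilde p_j\min(e_j^2,16n^{-2}). \tag{28}
$$

Put $I_k=[\theta_k^*-1/n,\theta_k^*+1/n]$ for $k\ge1$. By (28), the positive atoms outside $\bigcup_kI_k$ have total mass $O(nD_J)=o(\rho^{J+1})$.

We also claim that

$$
G(I_l)\ge(1-o(1))\rho^l,\qquad1\le l\le J+1. \tag{29}
$$

To see this, add $q(1\{k=l\}-1\{l=1\})/(2n)$ to the first coordinate of (22). The new fixed point is within $O(q)$ of $\xi^*$. It has $h=0$, $V_k=0$ and $U_k=\hat\lambda+q1\{k=l\}$ for some $\hat\lambda$. Write $\hat d$ for its rule and $\hat p_k$ for its masses. By Lemma 1 and (17),

$$
R(\theta,\hat d)\le\hat\lambda+q\,1\{|\theta|\in I_l\}\qquad(\theta\in\Theta).
$$

With $r_0=(1-\varepsilon)R(0,\hat d)+\varepsilon\hat\lambda$, we obtain

$$
r(G)\le r_0+\sigma qG(I_l),\qquad m(\varepsilon)\ge r_0+\sigma q\hat p_l.
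$$

Hence $G(I_l)\ge\hat p_l-D_J/q$. Since $\hat p_l\sim\rho^l$ and $D_J/q=o(\rho^{J+1})$, this proves (29).

*Step 5: the lower bound.* Call $\tilde\theta_1,\dots,\tilde\theta_{J-1}$ the free atoms, and the later ones the tail atoms. Tail atoms have a common spacing $\nu$ and decreasing masses.

All free atoms lie to the left of $I_J$. Otherwise at most $J-2$ positive atoms would be available for $I_1,\dots,I_{J-1}$, contrary to (29). So $I_J$ and $I_{J+1}$ contain only tail atoms.

If $\nu\le n/4$, some multiple of $\nu$ lies in $[n/4,n/2]$. Shifting the atoms in $I_{J+1}$ to the left by that amount produces heavier tail atoms lying between $I_J$ and $I_{J+1}$. Their total mass is at least $(1-o(1))\rho^{J+1}$, which is impossible. Thus $\nu>n/4$, and each of the two intervals holds exactly one atom. An atom between these two would be too heavy for the same reason. They are therefore consecutive, say $\tilde\theta_i\in I_J$ and $\tilde\theta_{i+1}\in I_{J+1}$, with $i\ge J$.

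Put $\zeta_b=\tilde\theta_{i+b}-\theta^*_{J+b}$ for $b=-1,0,1$. The three atoms are equally spaced, so (24) gives

$$
\zeta_1-2\zeta_0+\zeta_{-1}=\mu_J^*-\mu_{J+1}^*\sim q^J/n. \tag{30}
$$

In particular $|\zeta_{-1}|\le4/n$. If $J=1$, this forces $i=1$ and $\zeta_{-1}=0$.

If $J\ge2$, then $\tilde p_{i-1}\ge\rho^J/2$. For $i>J$ this holds because tail masses decrease. For $i=J$, each of $I_1,\dots,I_{J-1}$ holds exactly one free atom and no tail atom, and (29) applies.

In every case, (28) and (29) yield

$$
m(\varepsilon)-r(G)\ge(1-o(1))\,\sigma na\,\big\{\rho^{J+1}\zeta_1^2+\tfrac12\rho^J(\zeta_0^2+\zeta_{-1}^2)\big\}.
$$

By the Cauchy–Schwarz inequality, the expression in braces is at least $(\zeta_1-2\zeta_0+\zeta_{-1})^2\rho^{J+1}/(1+10\rho)$. With (30), this gives $m(\varepsilon)-r(G)\ge(1-o(1))D_J$.

Since $\gamma_0>1$ is arbitrary, this bound and (27) prove (11). Finally,

$$
m(d_G,\varepsilon)-r(G)=\{m(d_G,\varepsilon)-m(\varepsilon)\}+\{m(\varepsilon)-r(G)\},
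$$

and the first bracket is nonnegative. So (11) and (26) prove both parts of (12). $\square$

**Remark.** The constant chain $\xi_k\equiv\xi^\circ$ is purely geometric, with spacing $\mu^\circ$ and ratio $\rho$. For this chain, (18) gives $U_k-U_1\sim\tau$ and $V_k-V_1=O(n\tau)$, uniformly in $k\ge2$. Deleting all atoms other than $0$ and $\theta_1$ gives $V_1=O(N\rho)$, by (38) below. Hence (16) shows that $m(d_G,\varepsilon)-r(G)\sim\varepsilon\tau=\varepsilon^{2+o(1)}$. Correcting the spacing in (4) therefore gains one power of $\varepsilon$. Tuning the ratio as well gains two more.

## 4. Discussion

Lemma 3 explains why Mallows' guess is so good. Adjacent pairs of atoms account for the Bayes risk up to $\varepsilon^{3+o(1)}$, and their contribution is maximized by an exactly geometric chain. The first interaction among three atoms supplies the second term of (7). It also perturbs the spacings, by an amount that shrinks by the factor $q$ at each step. The constraint defining $\mathcal M_J$ misplaces an atom of mass about $\rho^{J+1}$ by about $q^J/n$, at a point where the risk has second derivative about $-2na$. This produces $D_J$.

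*Limitations.* All results are for $\varepsilon\to0$ with $J$ fixed. Since $a$ grows very slowly, the constants in (7) and (10) should not be read as numerical approximations at moderate $\varepsilon$. For $J\ge3$, (26) bounds the gap between maximum risk and Bayes risk by $\varepsilon^{2J+3+o(1)}$. We do not claim that this bound is sharp.

*Related work.* Guo, Weng and Maleki (2022) obtain second-order minimax expansions that take account of signal strength. Han (2026) compares global–local shrinkage priors at finer logarithmic orders, using the first two terms of Johnstone's expansion as the benchmark. Formula (8) extends that benchmark, in its scalar form, to every logarithmic order. Donoho, Johnstone and Montanari (2013) compute close numerical upper and lower bounds for $m(\varepsilon)$ from priors of Mallows' type. Theorem 2 is an asymptotic counterpart of that agreement. The verification of a saddle point through a risk function that peaks on the support of the contamination goes back to Hodges and Lehmann (1952).

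## APPENDIX

### A1. Two-point calculations

Let $Z\sim N(0,1)$, $\bar L(w)=(1+e^w)^{-1}$ and $L=1-\bar L$. Thus $P(\Lambda>w)=\bar L(w)$. Let $W$ have $P(W>w)=\bar L(w)^2$, so that

$$
EW=\int_0^12(1-u)\log\frac{u}{1-u}\,du=-1.
$$

For $\rho'=e^{-\mu^2/2-\mu\alpha}$, the Bayes rule of $\delta_0+\rho'\delta_\mu$ is $\mu-g(x-\mu)$, where $g(y)=\mu\bar L(\mu(y-\alpha))$. Integrating the posterior variance gives

$$
B(\rho',\mu)=\rho'\mu^2E\bar L(\mu(Z-\alpha))=\rho'\mu^2E\Phi(\alpha+\Lambda/\mu).
$$

The risk of this rule at $\mu+\zeta$ is $E(g(Z+\zeta)+\zeta)^2$, that is,

$$
R_0(\zeta)=\mu^2E\Phi(\alpha-\zeta+W/\mu)+2\mu\zeta\,E\Phi(\alpha-\zeta+\Lambda/\mu)+\zeta^2. \tag{31}
$$

Both $\Lambda$ and $W$ have exponential tails, and $\phi(b+w)\le\phi(b)e^{b|w|}$ for $b>0$. So, for $Y=\Lambda$ or $W$, $|b-a|\le2$, $\mu\sim n$, and fixed $i\ge0$, $j\ge1$,

$$
E\Big[|Y|^i\sup_{|w|\le|Y|/\mu}|\Phi^{(j)}(b+w)|\Big]=O(a^{j-1}\phi(b)). \tag{32}
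$$

This justifies differentiation and Taylor expansion under the expectations.

Now let $\mu=n+s-t$ and $\alpha=a+t$, with $|s|,|t|\le n^{-3/2}$. Put $U^0=R_0(0)$ and

$$
V^0=R_0'(0)=2\mu E\Phi(\alpha+\Lambda/\mu)-\mu^2E\phi(\alpha+W/\mu).
$$

By (13) and (32), $U^0=n^2-O(n/a)$ and

$$
\partial_\mu U^0\sim2n,\qquad\partial_\alpha U^0\sim2n,\qquad\partial_\mu V^0=O(1),\qquad\partial_\alpha V^0\sim2na.
$$

Since $\partial_s=\partial_\mu$ and $\partial_t=\partial_\alpha-\partial_\mu$, this gives the first assertion in

$$
\frac{\partial\big(U^0/(2n),\,V^0/(2na)\big)}{\partial(s,t)}=\mathrm{Id}+o(1),\qquad V^0\big|_{s=t=0}=O(a^2/n). \tag{33}
$$

For the second, $EW=-1$ and $E\Lambda=0$ give $V^0=n\{2\Phi(a)-(n+a)\phi(a)\}+O(a^2\phi(a))$ at $s=t=0$. The braces vanish by (3).

For $|\zeta|\le1$, (31) gives $R_0''(\zeta)=2-(1+o(1))n^2a\phi(a-\zeta)$. Here $n^2a\phi(a-\zeta)\ge cnae^{-a}\to\infty$. Therefore

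$$
R_0''\le-1\quad(|\zeta|\le1),\qquad R_0''\sim-2na\quad(|\zeta|\le4/n). \tag{34}
$$

Next we show that

$$
R_0(\zeta)\le n^2-n\qquad(-\mu\le\zeta\le0.3n,\ |\zeta|\ge1). \tag{35}
$$

As $\bar L^2\le\bar L$, we have $R_0\le P(\mu+\zeta)^2+(1-P)\zeta^2$, where $P=E\Phi(\alpha-\zeta+\Lambda/\mu)$. There are four ranges.

- On $[-\mu,-\mu/2]$, $P\ge\frac12$, and the bound is at most $\mu^2/2$.
- On $[-\mu/2,-1]$, it is at most $(\mu-1)^2$.
- On $[1,\alpha]$, $1-P\ge\frac12\widetilde\Phi(\alpha-1)\ge ce^a/(na)$, and the bound is at most $n^2+3na-cne^a/a$.
- On $[\alpha,0.3n]$, $P\le\frac12$, and the bound is at most $0.9n^2$.

Finally, note that

$$
\log(\rho/\rho')=(n+a)s-at+(s^2-t^2)/2. \tag{36}
$$

By (33) and (36), the map $(s,t)\mapsto(s-n^{-1}\log(\rho/\rho'),\ t-V^0/(2na))$ is a contraction of the square $|s|,|t|\le n^{-3/2}$. Its fixed point $\xi^\circ$ is $O(a/n^2)$ and has $\rho'=\rho$ and $V^0=0$. Let $\mu^\circ$ be the corresponding value of $\mu$.

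By (34) and (35), $R(\mu,d^\circ)\le R(\mu^\circ,d^\circ)$ for $0\le\mu\le1.25n$. For such $\mu$,

$$
B(\rho,\mu)\le R(0,d^\circ)+\rho R(\mu^\circ,d^\circ)=B(\rho,\mu^\circ).
$$

For $\mu>1.25n$ we have $\alpha(\mu)\le-c\mu$, so $B(\rho,\mu)/\rho\le C\mu^2e^{-c\mu^2}=o(1)$. Thus $\mu^\circ$ attains the maximum in (6).

### A2. The influence of remote atoms

When $\sigma=2$, index the atoms by $l\in\mathbb Z$, with $\theta_{-l}=-\theta_l$, $\mu_{1-l}=\mu_l$ and $x_{1-l}=-x_l$. Then (15) holds for every index. What follows also applies to a chain restricted to an interval of indices.

Fix an atom $k\ge1$, and cut the chain between atoms $i-1$ and $i$. Let $\mathcal K$ be the block on the far side of the cut from $k$. Put

$$
\psi=\min(1,f_{i-1}/f_i)\quad\text{if }i\le k,\qquad\psi=\min(1,f_i/f_{i-1})\quad\text{if }i>k.
$$

Consecutive points $x_l$ are at least $0.9n$ apart. By (15), as the index moves away from the largest term $f_j(x)$, every step after the first multiplies the term by at most $e^{-n^2/2}$. Also $|\theta_j-\theta_i|\le|x-\theta_i|+2n$. The posterior moments therefore satisfy, for each fixed $b\ge0$,

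$$
E[|\theta-\theta_i|^b\mid x]\le C(n+|x-\theta_i|)^b,\qquad E[|\theta-\theta_i|^b1_{\mathcal K}\mid x]\le C(n+|x-\theta_i|)^b\psi(x). \tag{37}
$$

For the second bound when $\psi<1$, the terms in $\mathcal K$ decrease geometrically from the one next to the cut, whose posterior probability is at most $\psi$.

Consider two operations on the block.

*Deleting* $\mathcal K$ replaces the Bayes rule $d$ by a rule $d_-$, with

$$
d-d_-=E[(\theta-d_-)1_{\mathcal K}\mid x].
$$

*Moving* $\mathcal K$ means translating it at a rate $\dot\theta$, $|\dot\theta|\le1$, while changing its log masses at a common rate $\dot w=O(n)$. This gives

$$
\dot d=E\big[1_{\mathcal K}\{\dot\theta+(\theta-d)(\dot w+\dot\theta(x-\theta))\}\mid x\big].
$$

By (37), both expressions are at most $C(n+|x-\theta_i|)^2\psi(x)$ in absolute value. With $d$ evaluated at $\theta_k+Z$,

$$
U_k=E(d-\theta_k)^2,\qquad V_k=E[Z(d-\theta_k)^2-2(d-\theta_k)].
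$$

So the effect of either operation on $(U_k,V_k)$ is at most

$$
CE\big[(n+|Z|+|\theta_k-\theta_i|)^4\,\psi(\theta_k+Z)\big].
$$

For $i\ne k$, bound $\psi$ by the exponential in (15) and complete the square. The resulting exponential factor is $\exp(\mu_i^2/2-\mu_i|\theta_k-x_i|)$. Up to $O(|k-i|n^{-3/2})$, the distance $|\theta_k-x_i|$ is $(k-i)n-a$ for $1\le i<k$, $(i-k)n+a$ for $i>k$, and $(k+1-i)n+a$ for $i\le0$. The effect is therefore at most

$$
N\eta\,\omega^{k-i-1}\ \ (1\le i<k),\qquad N\rho\,\omega^{i-k-1}\ \ (i>k),\qquad N\rho\,\omega^{k-i}\ \ (i\le0). \tag{38}
$$

The factor $2$ in $\omega$ absorbs the powers of $|k-i|$ and the errors in the exponent.

The pair $(U_k,V_k)$ is unchanged by translating or rescaling the whole measure. A partial derivative in $\mu_j$ or $\alpha_j$ is therefore a motion at the cut $i=j$. When $\sigma=2$, one must add a motion of the mirror block at the cut $i=1-j$. By (38) this contributes $O(N\rho\omega^{k+j-1})$, which is absorbed in all the estimates below.

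### A3. The cut $i=k-1$

Let $k\ge2$. We show that deleting the atoms $l\le k-2$ decreases $(U_k,V_k)$ by

$$
\big((1+o(1))\tau,\ -(1+o(1))n\tau\big), \tag{39}
$$

and that

$$
\frac{\partial(U_k,V_k)}{\partial\alpha_{k-1}}=n\big((1+o(1))\tau,\ -(1+o(1))n\tau\big),\qquad\frac{\partial(U_k,V_k)}{\partial\mu_{k-1}}=\big(O(a\tau),\,O(na\tau)\big). \tag{40}
$$

Put $y=x-\theta_{k-1}$ and $(\mu,\alpha)=(\mu_{k-1},\alpha_{k-1})$. Evaluate $L$ and $\bar L$ at $\mu(y-\alpha)$, so that $g=\mu\bar L$. Uniformly in $y$,

$$
\phi(y-\mu_k)e^{-\mu(y-\alpha)}=(1+o(1))\,\eta\,\phi(y-\mu_k+\mu). \tag{41}
$$

By the bounds of A2, the region $|y|>n/2$ contributes only $O(\eta e^{-cn^2})$.

On $|y|\le n/2$, the formulas of A2 and (15) give

$$
d-\theta_k=-(\mu_k+g)+O(e^{-cn^2}),\quad d-d_-=-g+O(e^{-cn^2}\psi),\quad\dot d=-\dot g+O(e^{-cn^2}\psi).
$$

These errors also contribute $O(\eta e^{-cn^2})$. The effects on $U_k$ are thus the integrals of

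$$
g(2\mu_k+g)\qquad\text{and}\qquad2(\mu_k+g)\dot g
$$

against $\phi(y-\mu_k)$ over $|y|\le n/2$. For $V_k$, multiply these integrands by $y-\mu_k$, and add $2g$ or $2\dot g$, respectively.

On this region, (41) gives $\phi(y-\mu_k)\bar L\sim\eta L\phi(y)$. Write $\langle F\rangle=\int_{|y|\le n/2}FL\phi(y)\,dy$. By (13) and (32),

$$
\langle1\rangle\sim E\widetilde\Phi(\alpha+\Lambda/\mu)\sim\frac2{na},\qquad\langle\bar L\rangle\le\mu^{-1}E\phi(\alpha+\Lambda/\mu)=O(n^{-2}).
$$

Also $\langle|y|\rangle\le2a\langle1\rangle+2\phi(2a)=O(a)\langle1\rangle$. It follows that

$$
\int_{|y|\le n/2}g(2\mu_k+g)\,\phi(y-\mu_k)\,dy\sim n^2\eta\,\langle2+\bar L\rangle\sim\tau. \tag{42}
$$

Since $\partial_\alpha g=\mu^2L\bar L$, the derivative of $U_k$ in $\alpha$ is asymptotic to $2n^3\eta\langle(1+\bar L)L\rangle\sim n\tau$. Since $|\partial_\mu g|\le(1+\mu|y-\alpha|)\bar L$, its derivative in $\mu$ is $O(n^2a\eta\langle1\rangle)=O(a\tau)$.

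In the integrals for $V_k$, the bound on $\langle|y|\rangle$ allows $y-\mu_k$ to be replaced by $-n$, and the added terms are of lower order. This proves (39) and (40).

### A4. Proofs of Lemmas 1 and 2

On $|x-\theta_k|\le0.9n$, all atoms other than $k-1$ and $k$ have total posterior probability $O(e^{-cn^2})$, with the geometric decay described in A2. For $k=1$ this holds on $-1.5n\le x-\theta_1\le0.9n$.

On these intervals, $d_\xi$ and its derivative under motion at the cut $i=k$ agree with their two-point versions up to $O(e^{-cn^2})$. Elsewhere they are polynomially bounded, by (37). Gaussian tail bounds now give two conclusions, in which the two-point parameters are $(\mu_k,\alpha_k)$.

First, $R(\theta_k+\zeta)-R_0(\zeta)$ and its first two derivatives in $\zeta$ are $O(e^{-cn^2})$ for $-0.8n\le\zeta\le0.3n$. When $k=1$, this holds for $-\mu_1\le\zeta\le0.3n$. These ranges cover $\theta\ge0$, so (34) and (35) prove Lemma 1.

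Second, the Jacobians in $\xi_k$ of $(U_k,V_k)$ and $(U^0,V^0)$ differ by $O(e^{-cn^2})$. By (33), $\partial\Psi_k/\partial\xi_k=\mathrm{Id}+o(1)$.

For $j\ne k$, $\partial\Psi_k/\partial\xi_j$ is bounded by (38) with $i=j$. By (40) and the relation $\tau=2aq/n$, the matrix $\partial\Psi_k/\partial\xi_{k-1}$ has the form (19).

Change one coordinate at a time, using the deletion bound in (38) to pass to the limit. This gives

$$
\Psi_k(\xi')-\Psi_k(\xi)=\sum_{j\ge1}A_{kj}(\xi_j'-\xi_j), \tag{43}
$$

where each $A_{kj}$ is an average of partial derivatives and obeys the same estimates. This proves the Lipschitz assertion for $\Psi_k$. The values at $\xi=0$ follow from the first conclusion and (33).

By (36),

$$
\frac{\partial h}{\partial\xi_j}=\frac{\sum_{k\ge j}p_k}{\sum_{k\ge1}p_k}\cdot\frac{(n+a+s_j,\ -a-t_j)}{n}.
$$

The first factor is $1$ for $j=1$ and at most $(2\rho)^{j-1}$ otherwise. This completes the proof of Lemma 2(a).

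For (b), let $\xi^+=(\xi_2,\xi_3,\dots)$. Then (43) expresses $\Psi_k(\xi^+)-\Psi_k(\xi)$ as $\sum_{j\ge1}A_{kj}\Delta_j$. It remains to estimate $\Psi_{k+1}(\xi)-\Psi_k(\xi^+)$.

Delete the atoms $l\le0$ from $G_\xi$ and, if $\sigma=2$, the atoms $l<0$ from $G_{\xi^+}$. The resulting measures agree up to translation and a constant factor. By (38), the second deletion has effect $O(N\rho\omega^k)$. For $k\ge2$, the first has effect $O(N\eta\omega^{k-1})$, and both are covered by the term $j=0$ in (20). For $k=1$, (39) gives

$$
\Psi_2(\xi)-\Psi_1(\xi^+)=\Big((1+o(1))\frac{\tau}{2n},\ -(1+o(1))\frac{\tau}{2a}\Big).
$$

This equals $A_1\Delta_0$ for a matrix $A_1$ of the form (19). $\square$

### A5. Proof of Lemma 3

Let $G_{\ge j}$ be the restriction of $G_\xi$ to the atoms $l\ge j$, and put $\Gamma(u,v)=uv/(u+v)$. For $k\ge2$, use the notation of A3 and set

$$
F=\sum_{l\ge k}f_l,\qquad\chi=\frac{\sum_{l\ge k}(\theta_l-\theta_{k-1})f_l}{f_{k-1}+F}.
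$$

Split the posterior variance according to whether $\theta=\theta_{k-2}$. This gives the exact identity

$$
r(G_{\ge k-2})-r(G_{\ge k-1})=p_{k-2}B(\rho_{k-1},\mu_{k-1})+\int Q_k\,dx,
$$

where

$$
Q_k=\Gamma(f_{k-2},f_{k-1}+F)(\mu+\chi)^2-\Gamma(f_{k-2},f_{k-1})\mu^2.
$$

Note that $\Gamma(u,v+F)-\Gamma(u,v)=u^2F/\{(u+v)(u+v+F)\}$. Applying (37) to $G_{\ge k-1}$ gives

$$
0\le Q_k\le C(n+|y|)^2f_{k-2}f_k/f_{k-1}.
$$

By (41), the integral of $Q_k$ over $|y|>n/2$ is $O(p_k\eta e^{-cn^2})$.

On $|y|\le n/2$, the ratio $F/f_{k-1}$ is $O(e^{-cn^2})$, while $F\sim f_k$ and $\chi\sim\mu_kf_k/f_{k-1}$. Hence $Q_k\sim f_k\,g(2\mu_k+g)$ uniformly there. By (42), $\int Q_k\,dx\sim p_k\tau$, uniformly in $k$.

The rule $d(x)=x$ shows that $r(G_{\ge j})\le\sum_{l\ge j}p_l\to0$. Summing over $k$ gives

$$
r(G_{\ge0})=\sum_{k\ge1}p_{k-1}B(\rho_k,\mu_k)+(1+o(1))p_2\tau.
$$

Since $\sigma p_2\sim\varepsilon\rho$, this proves (21) for $\sigma=1$.

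For $\sigma=2$, put $F_\pm=\sum_{\pm l>0}f_l$, $S_\pm=\sum_{\pm l>0}|\theta_l|f_l$ and $f=f_0+F_++F_-$. Expanding the posterior variances gives

$$
r(G_\xi)-2r(G_{\ge0})=\int\Big\{\frac{S_+^2F_-}{(f_0+F_+)f}+\frac{S_-^2F_+}{(f_0+F_-)f}+\frac{2S_+S_-}{f}\Big\}dx.
$$

The integrand is even. For $x\ge0$ we have $F_-\le2f_{-1}$ and $S_-\le Cnf_{-1}$. With (37), the integrand is then at most

$$
C(n+x)^2f_{-1}f_1/f_0=C(n+x)^2p_0\rho_1^2e^{-\mu_1^2}\phi(x).
$$

The integral is $O(N\rho^3\eta)=o(\varepsilon\rho\tau)$, which proves (21). $\square$

### A6. Proof of the Corollary

By A1, the maximum in (6) may be restricted to $|\mu-n|\le1/n$. There $\alpha=\alpha(\mu)=a+O(1/n)$. The moment generating function of $\Lambda$ is $\pi z/\sin\pi z$. Expand $\Phi(\alpha+\Lambda/\mu)$ through order $2K+1$. The odd moments vanish, and by (32) the remainder contributes $O(n^{-2K}a^{2K+1}\phi(a))$. With Theorem 1, this proves (8).

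For $K=2$, the sum in (8) is

$$
S(\mu)=\mu^2\Phi(\alpha)-\frac{\pi^2}{6}\alpha\phi(\alpha)+\frac{7\pi^4}{360\mu^2}(3\alpha-\alpha^3)\phi(\alpha).
$$

Since $\alpha'=-(1+\alpha/\mu)$, the first term has derivative $\mu\{2\Phi(\alpha)-(\mu+\alpha)\phi(\alpha)\}$. This vanishes at $\mu=n$, by (3). Hence

$$
S'(n)=\frac{\pi^2}{6}(1-a^2)\phi(a)\{1+O(a/n)\},\qquad S''(\mu)=-n^2a\phi(a)\{1+O(a/n)\},
$$

the second holding throughout the interval. The maximum of $S$ is therefore

$$
S(n)+\frac{\pi^4(a^2-1)^2\phi(a)}{72\,an^2}+O(a^4/n^4),
$$

and collecting terms gives (9). $\square$
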